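# An Exact, Log-concave Leaf-order Likelihood for Calibrated Bayesian Inference of Species Trees under the Multispecies Coalescent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the multispecies coalescent, the rooted-triple pseudo-likelihood is cheap to evaluate, but it is misspecified and its credible intervals have been found to undercover. We show that tractability does not require misspecification. Draw each gene tree in the plane at random, and keep only the left-to-right order of its leaves. For independent, error-free gene trees, we prove three results about this order. First, its exact probability under any species tree on $N$ taxa can be computed in $O(N^3)$ arithmetic operations. The resulting posterior is calibrated on average over the prior at every sample size, for topologies as well as branch lengths. Second, this probability is log-concave in the branch lengths, which the full likelihood is not. For log-concave, log-Lipschitz priors on a bounded range of lengths, this gives polynomial-time algorithms that sample the posterior on any given topology and approximate its marginal likelihood. Third, the order retains a fraction of the Fisher information of the gene tree topology that is bounded below in terms of the shortest branch alone, whatever the size and shape of the species tree.

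**Keywords:** species trees · Bayesian calibration · multispecies coalescent · log-concavity · total positivity.

## 1 Introduction

Because of incomplete lineage sorting, the genealogies of different loci disagree with one another and with the species tree. The multispecies coalescent (MSC) [16] is the standard model of this disagreement. A principal reason to analyze it by Bayesian methods is to obtain trustworthy statements of uncertainty.

When the data are gene tree topologies, the obstacle is the likelihood. General exact algorithms sum over coalescent histories [7] or ancestral configurations [25], and there can be exponentially many of either. Exact polynomial-time algorithms are known for ranked gene trees [21] and for gene trees concordant with the species tree [22]. Large analyses therefore use approximations [14], or the pseudo-likelihood of Liu *et al.* [11], which treats the rooted triples of a gene tree as independent.

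Sapoval *et al.* [18] asked whether pseudo-likelihood can make Bayesian inference scalable while keeping guarantees on the posterior. They obtained large speedups, but their 95% credible intervals for branch lengths had median coverage of 0.76–0.82 on five taxa and 0.65–0.67 on ten. They left the correction of this defect open. The usual remedies for composite likelihoods rely on estimated large-sample variances [15,17]. They apply to continuous parameters on a fixed topology, and they do not produce a true posterior distribution.

We instead use the exact likelihood of a reduction of the data. A useful reduction must be defined without knowing the species tree, have a tractable likelihood under every candidate tree, and remain informative about all branches at once. Keeping one triple per gene meets only the first two requirements. We show that the leaf order of a random planar drawing of the gene tree meets all three.

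We first compute the law of the leaf order by a recursion on the species tree (Theorem 1). We then prove that it is log-concave in the branch lengths, for every topology and every observation (Theorem 2). Next, we bound the loss of Fisher information in terms of the shortest branch, uniformly in the number of taxa (Theorem 3). These results give calibrated posteriors (Corollary 1) and, for suitable priors, polynomial-time posterior computation (Corollary 2).

Several ingredients have precedents. Planar constructions of Kingman's coalescent are classical [2], as are the cyclic orders of a phylogenetic tree [19]. Recursions over lineage counts appear in [5,22], our rerooting identity parallels the pulley principle of [9], and the concavity proof uses total positivity [10]. We are not aware of earlier work on the law of the leaf order under the MSC or on its log-concavity.

Our posterior conditions on less than the full gene trees, so it is not the full-likelihood posterior. The results are theoretical, and they do not cover gene tree estimation error or reticulation.

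## 2 Methods and Theoretical Results

### 2.1 Leaf-order likelihood function

Let $S=(T,t)$ be a species tree on $N\ge3$ taxa. Here $T$ is a rooted binary topology, and $t=(t_e)\in[0,\infty)^{N-2}$ lists its internal branch lengths in coalescent units. One lineage is sampled per taxon. Each pair of lineages in the same branch, or in the population above the root, merges at rate 1.

At each internal node of the resulting gene tree, toss a fair coin to decide which child is drawn on the left. Reading the leaves from left to right gives a permutation $\sigma$ of the taxa, the *leaf order*. We write $P_S(\sigma)$ for its probability over both the coalescent and the coins.

For a branch $e$ of $T$, the *run count* $\kappa_e$ is the number of maximal blocks of consecutive positions of $\sigma$ occupied by taxa below $e$. For $\kappa\ge1$, let $V_\kappa$ be the space of polynomials divisible by $z^\kappa$. Define a linear operator $L_\kappa$ on $V_\kappa$ and a linear functional $\Lambda$ on $V_1$ by

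$$L_\kappa z^k=\frac{k-\kappa}{2}\,z^{k-1}-\binom k2 z^k,\qquad \Lambda(z^k)=\frac1{(k-1)!}.\tag{1}$$

Put $F_e=z$ for a pendant branch. For an internal branch $e$ with child branches $e',e''$, put

$$F_e=\exp(t_eL_{\kappa_e})\,(F_{e'}F_{e''}).\tag{2}$$

This is well defined because $\kappa_e\le\kappa_{e'}+\kappa_{e''}$. If $r',r''$ are the two branches at the root, we will show that

$$P_S(\sigma)=\Lambda(z\,F_{r'}F_{r''}).\tag{3}$$

For example, let $S=(((A,B){:}x,C){:}y,D)$, and write $X=\mathrm e^{-x}$ and $Y=\mathrm e^{-y}$. The 24 orders fall into four classes.

| $(\kappa_{AB},\kappa_{ABC})$ | Example | Number of orders | $24\,P_S(\sigma)$ |
|---|---|---|---|
| (1,1) | ABCD | 8 | $3-X-Y$ |
| (2,1) | ACBD | 4 | $X(2-Y)$ |
| (1,2) | ABDC | 4 | $Y(2-X)$ |
| (2,2) | ADBC | 8 | $XY$ |

### 2.2 Leaf-order-based Bayesian inference

Given $M$ independent gene trees, draw one leaf order from each, and hold $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_M)$ fixed throughout the analysis. For a prior $\Pi$, the *leaf-order posterior* is

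$$\Pi(dS\mid\boldsymbol\sigma)\propto\Pi(dS)\prod_{i=1}^M P_S(\sigma_i).$$

An existing Metropolis–Hastings sampler can target it by changing only its likelihood routine. The orders do not depend on the proposed species tree, so all topologies are compared on the same data.

### 2.3 Theoretical results

We write $A\preceq B$ when $B-A$ is positive semidefinite. All proofs are in Appendix A.

**Theorem 1 (Exact likelihood).**

*(a) Equation (3) holds for every $S$ and $\sigma$. Given the numbers $\mathrm e^{-t_e}$, it can be evaluated in $O(\sum_v n_v^2)$ arithmetic operations, where $n_v$ is the number of taxa below node $v$. This is $O(N^3)$ in general and $O(N^2)$ for balanced trees.*

*(b) Let $N\ge4$ and let $o$ be any taxon. Form $S^o$ by unrooting $S$, rerooting it at the neighbor of $o$, and deleting $o$. If a gene tree generated by $S$ is treated in the same way, its leaf order has law $P_{S^o}$.*

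*Remark 1.* Unrooting fuses the two root branches and adds their lengths. By part (b), unrooted gene trees can be analyzed exactly by declaring any taxon to be the outgroup, even if it is not one. This infers the unrooted species tree. The information about the root that unrooted gene trees carry [3] is lost.

Our central result concerns the shape of the likelihood. For distinct internal nodes $u,v$ of $T$, let $\chi_{uv}\in\{0,1\}^{N-2}$ indicate the branches on the path between them.

**Theorem 2 (Log-concavity).** *For every $T$ and $\sigma$, the function $t\mapsto\log P_{(T,t)}(\sigma)$ is concave on $[0,\infty)^{N-2}$. More precisely, there are weights $w_{uv}=w_{uv}(t,\sigma)\ge0$ such that*

$$-\nabla^2\log P_{(T,t)}(\sigma)=\sum_{\{u,v\}}w_{uv}\,\chi_{uv}\chi_{uv}^{\top}.\tag{4}$$

*Moreover, each first partial derivative of $\log P_{(T,t)}(\sigma)$ has absolute value at most $N^2/2$.*

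*Remark 2.* On a fixed topology, every local maximum of the likelihood is therefore global. Theorems 1(a) and 2 also cover several individuals per species, since a species can be replaced by a subtree with internal lengths zero.

Let $I_{\rm ord}$ and $I_{\rm full}$ be the Fisher information matrices for $t$ of one leaf order and of one rooted gene tree topology, respectively.

**Theorem 3 (Retained information).** *Let $S$ have positive internal branch lengths, and put $\varphi=\min\{1,\min_e t_e\}$. Then*

$$\tfrac19\operatorname{diag}(\mathrm e^{-t_e})\preceq I_{\rm ord}\preceq I_{\rm full}\preceq 37\varphi^{-3}\operatorname{diag}(\mathrm e^{-t_e}).$$

*In particular, $I_{\rm ord}\succeq(\varphi^3/333)\,I_{\rm full}$ for every $N$ and $T$.*

*Remark 3.* The comparison holds in all directions of the parameter space at once, and it needs no upper bound on the branch lengths. We have not optimized the constant. In the cases computed exactly in Section 3, the loss is a factor of two to four.

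**Corollary 1 (Calibration).**

*(a) For every $N$, $M$ and prior $\Pi$, if $S$ is drawn from $\Pi$, then a credible set of leaf-order posterior probability at least $1-\alpha$ contains $S$ with probability at least $1-\alpha$.*

*(b) Fix a true tree $S_0=(T_0,t_0)$ with positive internal branch lengths. Suppose that $\Pi(T_0)>0$ and that, given $T_0$, the prior has a density that is continuous and positive at $t_0$. As $M\to\infty$,*

$$\Pi(T_0\mid\boldsymbol\sigma)\to1\quad\text{and}\quad\big\|\Pi(t\in\cdot\mid T_0,\boldsymbol\sigma)-\mathcal N\big(\hat t,(MI_{\rm ord})^{-1}\big)\big\|_{TV}\to0$$

*in probability, where $I_{\rm ord}$ is evaluated at $t_0$ and the center satisfies $\sqrt M(\hat t-t_0)\Rightarrow\mathcal N(0,I_{\rm ord}^{-1})$. Hence equal-tailed credible intervals for branch lengths have asymptotically nominal frequentist coverage.*

*Remark 4.* Part (a) is the validity criterion of Monahan and Boos [13]. It holds because the likelihood is exact, and it includes credible sets of topologies. In part (b) the posterior and sampling covariances coincide, which is the property that fails for pseudo-likelihood [18].

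For computation we use the following condition, which allows independent truncated exponential priors.

- **(A)** Given any topology, the prior of $t$ has a density on a cube $[t_-,t_+]^{N-2}$, with $0\le t_-<t_+<\infty$. Its logarithm is concave, $\beta$-Lipschitz and computable in polynomial time.

**Corollary 2 (Polynomial-time posterior computation).** *Suppose (A) holds, and let $0<\varepsilon<1$. Randomized algorithms accomplish the following in time polynomial in the input size, $t_+$, $\beta$ and $1/\varepsilon$.*

*(a) For any data and any topology $T$, they sample from $\Pi(t\in\cdot\mid T,\boldsymbol\sigma)$ to within total variation distance $\varepsilon$. They also estimate the marginal leaf-order likelihood of $T$ within a factor $1\pm\varepsilon$, with probability at least $1-\varepsilon$.*

*(b) If $t_->0$ and $M\ge8(1-\mathrm e^{-t_-})^{-2}\log(N^3/\varepsilon)$, they sample topology and branch lengths jointly. The total variation distance to the leaf-order posterior is at most $2\varepsilon$ on average over data generated from the prior.*

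*Remark 5.* Part (a) approximates the Bayes factor between any two topologies at any sample size. For small $t_-$, the number of genes in part (b) is of order $t_-^{-2}\log N$, as in the guarantee for point estimation by ASTRAL [20].

## 3 Exact Comparisons with the Full Likelihood

### 3.1 Three taxa

Suppose $S$ displays the triple $ab|c$ with internal length $x$. If $a$ and $b$ merge before meeting $c$, then $c$ cannot lie between them in $\sigma$. Otherwise the three lineages are exchangeable. Thus

$$\mathbb P(c\text{ is the middle of }a,b,c)=\tfrac13\mathrm e^{-x},\tag{5}$$

while $a$ and $b$ are each the middle with probability $\frac12-\frac16\mathrm e^{-x}\ge\frac13$.

For $N=3$ this gives $I_{\rm ord}=1/(3\mathrm e^x-1)$, whereas $I_{\rm full}=2/(3\mathrm e^x-2)$. The ratio increases from $1/4$ at $x=0$ to $1/2$ as $x\to\infty$.

### 3.2 A rapid radiation

The bound in Theorem 3 vanishes as branches shrink, but the actual efficiency need not.

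**Proposition 1.** *Let $N\ge4$ be even. Suppose the root of $S$ separates two clades of $N/2$ taxa, each with internal lengths zero and stem length $\tau$. The Fisher informations for $\tau$ at $\tau=0$ are*

$$I_{\rm ord}=\frac{N^3(N-2)}{16(N-1)},\qquad I_{\rm full}=\frac{N^3\big((N-4)c_N+2\big)}{16(N-3)},\qquad c_N=\prod_{j=1}^{N-2}\Big(1+\frac1{j^2}\Big).$$

*Their ratio is $1/3$ for $N=4$ and tends to $\pi/\sinh\pi\approx0.27$ as $N\to\infty$.*

### 3.3 Shape of the likelihood

Theorem 2 is false for the full likelihood. Let $A,B,C,D,E$ form a clade with internal lengths zero and stem length $\tau$, and let $O$ be an outgroup. Consider the gene tree $((A,B),(((C,O),D),E))$.

Only $A$ and $B$ can merge in the stem. If they do, one of the 180 merger sequences of five lineages produces this tree. If they do not, four of the 2700 sequences of six lineages produce it. Its probability is therefore

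$$\frac{\mathrm e^{-6\tau}-\mathrm e^{-10\tau}}4\cdot\frac1{180}+\mathrm e^{-10\tau}\cdot\frac4{2700}=\frac{15\,\mathrm e^{-6\tau}+\mathrm e^{-10\tau}}{10800},$$

which is strictly log-convex in $\tau$.

## 4 Discussion

The triple pseudo-likelihood can be evaluated in polynomial time and is log-concave in the branch lengths. The full likelihood gives a true posterior. The leaf-order likelihood has all three properties, so the coverage defect found in [18] can be removed without estimating a correction.

There are two costs. Some information is discarded, so the posterior depends on the coin tosses. Also, the evaluation time grows linearly in $M$, whereas the pseudo-likelihood compresses all genes into triple counts. Practical speed and robustness to gene tree error remain to be measured.

Two theoretical questions also remain. One is efficient sampling over topologies when there are too few genes to resolve the tree, a regime outside Corollary 2(b). The other is the extension to networks, where a reticulation splits the lineages of a clade and lineage counts no longer suffice for our recursion.

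## A Supplementary materials

### A.1 Auxiliary results

We write $F[k]$ for the coefficient of $z^k$ in $F$. Degrees are bounded throughout, so all operators are finite matrices in the monomial basis.

**Rerooting.** Let $U$ be an unrooted binary tree with internal edge lengths and a cyclic order on its leaves. The leaves on the two sides of an edge $e$ form the same number $\kappa_e$ of arcs. Any three edges $e,e',e''$ at a vertex satisfy $\kappa_e\le\kappa_{e'}+\kappa_{e''}$, because one side of $e$ is the union of a side of $e'$ and a side of $e''$.

For an edge $e=uv$ with $v$ internal, define the *message* $F_{u\to v}\in V_{\kappa_e}$ as follows. It is $z$ if $u$ is a leaf. Otherwise it is $\exp(t_eL_{\kappa_e})(F_{u'\to u}F_{u''\to u})$, where $u',u''$ are the other neighbors of $u$.

**Lemma 1.** *For $A,B\in V_\kappa$ we have $\Lambda(B\,L_\kappa A)=\Lambda(A\,L_\kappa B)$. Consequently, $Z_U=\Lambda(\prod_{u\sim v}F_{u\to v})$ does not depend on the internal vertex $v$.*

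*Proof.* By (1), for $i,j\ge\kappa$,

$$\Lambda(z^jL_\kappa z^i)=\frac{(i-\kappa)(i+j-1)-i(i-1)}{2\,(i+j-1)!}=\frac{ij-\kappa(i+j-1)}2\,\Lambda(z^{i+j}),\tag{6}$$

which is symmetric in $i$ and $j$. The symmetry passes to $\exp(tL_\kappa)$. At the two ends of an internal edge, the values of $Z_U$ have the forms $\Lambda(B\exp(tL_\kappa)A)$ and $\Lambda(A\exp(tL_\kappa)B)$, so they agree. ∎

Let $T^+$ be $T$ with a new leaf $\rho$ attached to the root, and give it the cyclic order $\rho\sigma$. Its internal edges are the internal branches of $T$, and their arc counts are the run counts. The right side of (3) is $Z_{T^+}$ evaluated at the root.

**Total positivity.** Call a polynomial *real-rooted* if it is a positive multiple of a product of factors $z+a$ with $a\ge0$. Call a matrix $\mathrm{TP}_2$ if its entries and its $2\times2$ minors are nonnegative. Nonnegative bidiagonal matrices are $\mathrm{TP}_2$.

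For real polynomials $F,H$, write $F\le_{\rm lr}H$ if

$$F[i]H[j]-F[j]H[i]\ge0\quad\text{for all }i<j.$$

By the Cauchy–Binet formula, $\mathrm{TP}_2$ matrices are closed under products and preserve $\le_{\rm lr}$.

**Lemma 2.** *Multiplication by a real-rooted polynomial is $\mathrm{TP}_2$. For $t\ge0$, the operator $\exp(tL_\kappa)$ is $\mathrm{TP}_2$ and preserves real-rootedness in $V_\kappa$. In particular, all messages are real-rooted and $Z_U>0$.*

*Proof.* Multiplication by $z+a$ is nonnegative and bidiagonal. So is $I+tL_\kappa/n$ for large $n$, and its $n$th power tends to $\exp(tL_\kappa)$. This proves both $\mathrm{TP}_2$ claims.

Write an element of $V_\kappa$ as $z^\kappa W(z)$. On $W$, the operator $L_\kappa$ acts as $\frac12\frac d{dz}-Q$, where $Qz^m=\binom{\kappa+m}2z^m$. The Lie product formula gives

$$\exp(tL_\kappa)=\lim_{n\to\infty}\Big[\exp\Big(\frac t{2n}\frac d{dz}\Big)\exp\Big(-\frac tnQ\Big)\Big]^n.$$

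The first factor maps $W(z)$ to $W(z+t/(2n))$, so it preserves real-rootedness. The second multiplies $W[m]$ by $c\,r^mq^{m^2}$, with $c,r>0$ and $q=\mathrm e^{-t/(2n)}$. Laguerre's theorem states that, for $0<q\le1$, multiplying the $m$th coefficient by $q^{m^2}$ preserves the property of having only real zeros [6]. Hence the second factor also preserves real-rootedness. The limit has the same degree as $W$, so it is real-rooted by continuity of zeros. ∎

The comparison with $z^2F_1'F_2'$ in the next proof is a case of Efron's monotonicity theorem [8].

**Lemma 3.** *Let $F_1,F_2\in V_1$ be real-rooted, let $A=F_1F_2$, and let $\gamma\ge0$. Then $\gamma A/z-z^2F_1'F_2'\le_{\rm lr}A$.*

*Proof.* Multiplying $1\le_{\rm lr}z$ by the real-rooted polynomial $A/z$ gives $A/z\le_{\rm lr}A$.

Directly from the definition, $F_i\le_{\rm lr}zF_i'$. The polynomial $zF_1'$ is real-rooted by Rolle's theorem. Lemma 2 therefore gives

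$$F_1F_2\le_{\rm lr}zF_1'F_2\le_{\rm lr}z^2F_1'F_2'.$$

These three polynomials have nonnegative coefficients and the same support. On that support, each relation says that a ratio of coefficients is nondecreasing. Hence $A\le_{\rm lr}z^2F_1'F_2'$, or equivalently $-z^2F_1'F_2'\le_{\rm lr}A$. The claim follows because $\{F:F\le_{\rm lr}A\}$ is a convex cone. ∎

**Independent triples.** Deleting taxa from $\sigma$ gives the leaf order of the restricted gene tree. By sampling consistency of the coalescent, this is distributed as the leaf order for the restricted species tree.

**Lemma 4.** *Let $\mathcal F$ be a set of internal branches, no two of which share an endpoint. There is a randomized function of $\sigma$, depending only on $T$ and $\mathcal F$, whose outputs $(X_e)_{e\in\mathcal F}$ are independent with $X_e\sim\mathrm{Bernoulli}(\mathrm e^{-t_e}/3)$.*

*Proof.* We induct on the number of taxa. There is nothing to prove if $\mathcal F$ is empty, which includes trees with at most two taxa. If the stem of some cherry is not in $\mathcal F$, delete one leaf of that cherry. The other internal branches are unchanged, and induction applies.

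Otherwise, take a deepest cherry $(a,b)$, with stem $e\in\mathcal F$ and upper endpoint $w$. The other child of $w$ is a leaf or a cherry. It cannot be a cherry, since the stem of that cherry would lie in $\mathcal F$ and share $w$ with $e$. So it is a leaf $c$.

Let $X_e$ indicate that $c$ lies between $a$ and $b$. Form $\sigma'$ by keeping one of $a,b,c$ uniformly at random, renaming it $w$, and deleting the other two. Let $S'$ be $S$ with $w$ turned into a leaf. The branch above $w$, if there is one, is not in $\mathcal F$. Thus $\mathcal F\setminus\{e\}$ consists of internal branches of $S'$.

Let $E$ be the event that $a$ and $b$ merge within $e$. Given either $E$ or $E^c$, the retained taxon supplies one lineage to the population above $w$. By sampling consistency, $\sigma'$ has law $P_{S'}$ in both cases.

On $E$ we have $X_e=0$. Given $E^c$, the three lineages are exchangeable. Thus, given also $\sigma$ with the labels $a,b,c$ erased, those labels are assigned uniformly to the three vacant positions. The retained position is uniform and independent of this assignment. It follows that, for every order $s$,

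$$\mathbb P(X_e=1,\ \sigma'=s)=\tfrac13\mathrm e^{-t_e}P_{S'}(s).$$

So $X_e$ has the required law and is independent of $\sigma'$. Apply the induction hypothesis to $\sigma'$. ∎

### A.2 Proofs of Theoretical Guarantees

*Proof (of Theorem 1).* (a) Let each lineage carry a word, initially the name of its taxon. At each merger, concatenate the two words in an order chosen by a fair coin. Each ordered pair of words is then concatenated at rate $1/2$, and the final word is the leaf order.

Fix $\sigma$, and call a word *compatible* if it is a contiguous subword of $\sigma$. A word containing an incompatible word is itself incompatible. We claim that $F_e[k]$ is the probability that exactly $k$ lineages leave the top of $e$ and all of them carry compatible words.

This is clear for pendant branches. For an internal branch, the two subtrees below it evolve independently, so $F_{e'}F_{e''}$ gives the corresponding probabilities at its bottom. Suppose that $k$ compatible words are present. They cut the $\kappa_e$ runs into $k$ pieces, so exactly $k-\kappa_e$ ordered pairs have a compatible concatenation. Mergers occur at total rate $\binom k2$, and compatible mergers at rate $(k-\kappa_e)/2$. The forward equation for these probabilities thus has operator $L_{\kappa_e}$, which proves the claim.

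If $k$ compatible words reach the root, exchangeability makes their final arrangement uniform over the $k!$ possibilities. Exactly one arrangement spells $\sigma$. Since $\Lambda(z^{k+1})=1/k!$, we obtain (3).

Each run count takes $O(N)$ operations. At a node with $n$ taxa below it, the polynomial product takes $O(n^2)$. The matrix $L_\kappa$ is bidiagonal with distinct diagonal entries $-\binom k2$, so its triangular eigenvector matrix is given by a two-term recurrence. Constructing that matrix and changing basis in both directions takes $O(n^2)$ operations. Summing over nodes gives the stated cost.

(b) Close the final word into a cycle, and repeat the argument with contiguity understood cyclically. Every clade below the root is a proper subset of the taxa, so the number of compatible ordered pairs is again $k-\kappa_e$, where $\kappa_e$ now counts arcs. The $k$ words at the root have $(k-1)!$ equally likely cyclic arrangements. A given cyclic order therefore has probability $\Lambda(F_{r'}F_{r''})$.

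We have $\kappa_{r'}=\kappa_{r''}$, so Lemma 1 fuses the two root branches into one edge whose length is their sum. If one of them is pendant, the length disappears because $L_1z=0$. The probability is thus $Z_U$, where $U$ is the unrooted species tree. Evaluating $Z_U$ at the neighbor of $o$ gives (3) for $S^o$, with $o$ in the role of $\rho$.

Finally, the coins give independent uniform cyclic orientations to the internal vertices of the unrooted gene tree. Cutting its cyclic leaf order at $o$ therefore gives a leaf order of the rerooted gene tree with independent fair coins. ∎

*Proof (of Theorem 2).* We work on $T^+$ and write $P=P_{(T,t)}(\sigma)=Z_{T^+}$. Let $\partial_e=\partial/\partial t_e$ for internal edges, and $\partial_e=0$ for pendant edges.

*Step 1: moving two vertices.* Fix distinct internal vertices $u,v$. Let $e$ and $f$ be the first and last edges of the path from $u$ to $v$, possibly with $e=f$. Let $e',e''$ be the other edges at $u$, and $f',f''$ the other edges at $v$. Define

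$$D_u=\partial_e-\partial_{e'}-\partial_{e''},\qquad D_v=\partial_f-\partial_{f'}-\partial_{f''},\qquad w_{uv}=-D_uD_v\log P.$$

Let $F_1,F_2$ be the messages entering $u$ through $e',e''$, and put $A=F_1F_2$. Define $B$ in the same way at $v$. Let $R:V_{\kappa_e}\to V_{\kappa_f}$ carry a polynomial along the path: it applies the exponential operator on each edge, and multiplies by the incoming side message at each intermediate vertex. By Lemmas 1 and 2, $R$ is $\mathrm{TP}_2$ and

$$P=\Lambda(B\cdot RA).$$

The polynomial $A$ depends only on lengths behind $u$, the polynomial $B$ only on lengths behind $v$, and $R$ only on the remaining lengths. We have $\partial_eR=RL_{\kappa_e}$ and $\partial_fR=L_{\kappa_f}R$. Also $\partial_{e'}F_1=L_{\kappa_{e'}}F_1$ and $\partial_{e''}F_2=L_{\kappa_{e''}}F_2$. These hold for pendant edges too, since $L_1z=0$. Hence $D_u(RA)=R\dot A$, where

$$\dot A=L_{\kappa_e}(F_1F_2)-(L_{\kappa_{e'}}F_1)F_2-F_1(L_{\kappa_{e''}}F_2)=\frac{\kappa_{e'}+\kappa_{e''}-\kappa_e}2\,\frac Az-z^2F_1'F_2'.$$

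The last equality is checked on monomials, using $\binom{i+j}2-\binom i2-\binom j2=ij$.

Define $\dot B$ likewise, and put $C=RA$ and $\dot C=R\dot A$. Moving $L_{\kappa_f}$ onto $B$ by Lemma 1, we obtain

$$P=\Lambda(BC),\quad D_uP=\Lambda(B\dot C),\quad D_vP=\Lambda(\dot BC),\quad D_uD_vP=\Lambda(\dot B\dot C).$$

*Step 2: the weights are nonnegative.* Lemma 3 gives $\dot A\le_{\rm lr}A$ and $\dot B\le_{\rm lr}B$. Since $R$ is $\mathrm{TP}_2$, we also have $\dot C\le_{\rm lr}C$. Put $\lambda_k=1/(k-1)!$. By Cauchy–Binet,

$$\begin{aligned}P^2w_{uv}&=\Lambda(B\dot C)\Lambda(\dot BC)-\Lambda(BC)\Lambda(\dot B\dot C)\\&=\sum_{i<j}\sum_{k<l}\big(\dot C[i]C[j]-\dot C[j]C[i]\big)\big(\dot B[k]B[l]-\dot B[l]B[k]\big)\big(\lambda_{i+l}\lambda_{j+k}-\lambda_{i+k}\lambda_{j+l}\big),\end{aligned}$$

where all indices are at least 1. The first two factors of each term are nonnegative by the relations just proved. The third is nonnegative because $\lambda_{k+1}/\lambda_k=1/k$ is decreasing. Thus $w_{uv}\ge0$.

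*Step 3: the Hessian.* Let $W$ be one side of an internal edge $e$. Sum $D_u$ over the internal vertices $u\in W$, each directed toward $e$. Every internal edge within $W$ occurs once with each sign, so the sum is $\partial_e$.

For internal edges $e\ne f$, let $W$ be the side of $e$ away from $f$, and $W'$ the side of $f$ away from $e$. For $e=f$, let $W,W'$ be its two sides. Summing over internal vertices,

$$-\partial_e\partial_f\log P=\sum_{u\in W}\sum_{v\in W'}w_{uv}.$$

These are exactly the pairs whose path contains both $e$ and $f$. This proves (4), and concavity follows.

Finally, take $u,v$ to be the endpoints of $e$. By (6), $\partial_e\log P$ is the average of $\frac12[ij-\kappa_e(i+j-1)]$ under the probability weights $C[i]B[j]\lambda_{i+j}/P$. On their support, $\kappa_e\le i,j$ and $i+j\le N+1$. Both $ij$ and $\kappa_e(i+j-1)$ therefore lie in $[0,N^2]$, which gives the derivative bound. ∎

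*Proof (of Theorem 3).* A randomized function of the data that does not depend on the parameter cannot increase Fisher information, because its score is a conditional expectation of the original score. This gives $I_{\rm ord}\preceq I_{\rm full}$.

For the lower bound, note that the internal branches form a tree of maximum degree at most 3. They can therefore be partitioned into three sets to which Lemma 4 applies. For each such set $\mathcal F$, the information matrix of $(X_e)_{e\in\mathcal F}$ is diagonal. Its entry is $1/(3\mathrm e^{t_e}-1)\ge\mathrm e^{-t_e}/3$ for $e\in\mathcal F$, and zero otherwise. The matrix $I_{\rm ord}$ dominates each of these three matrices, and hence their average.

For the upper bound, put $s=2\varphi/3$. On the top segment of length $s$ of each internal branch $e$, multiply the merger rate by a parameter $r_e$. The gene tree topology then follows the MSC with lengths $t_e+s(r_e-1)$. If the whole coalescent process is observed, the score for $r_e$ at $r=(1,\dots,1)$ is

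$$\xi_e=\nu_e-\int_{t_e-s}^{t_e}\binom{k_e(x)}2dx.$$

Here $\nu_e$ counts the mergers in the segment, and $k_e(x)$ is the number of lineages at height $x$ in $e$.

As a compensated counting process, $\xi_e$ has variance $\mathbb E\nu_e$. It has conditional mean zero given the process in all branches other than $e$ and its ancestors. Of two distinct branches, at least one is not an ancestor of the other, so the scores are uncorrelated. Therefore $s^2I_{\rm full}\preceq\operatorname{diag}(\mathbb E\nu_e)$.

Let $y(x)=\mathbb E[k_e(x)-1]$. For integers $k\ge1$, we have $\binom k2\ge k-1$ and $\binom k2\ge(k-1)^2/2$. Hence

$$y'(x)=-\mathbb E\binom{k_e(x)}2\le-\max\{y(x),\,y(x)^2/2\}.$$

It follows that $y(x)\le2/x$, and that $y(x_2)\le y(x_1)\mathrm e^{-(x_2-x_1)}$ for $x_2\ge x_1$. Taking $x_1=\varphi/3$ and $x_2=t_e-s$ gives

$$\frac{\mathbb E\nu_e}{s^2}\le\frac{y(t_e-s)}{s^2}\le\frac9{4\varphi^2}\cdot\frac6\varphi\,\mathrm e^{\varphi-t_e}\le37\varphi^{-3}\mathrm e^{-t_e}.\qquad∎$$

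*Proof (of Corollary 1).* (a) By Theorem 1, the posterior is the conditional law of $S$ given $\boldsymbol\sigma$. The coverage probability is therefore the expected posterior mass of the set.

(b) Put $m=\min_e t_{0,e}$ and $\eta=\exp(-M(1-\mathrm e^{-m})^2/18)$. Let $E$ be the event that, for every triple $ab|c$ of $T_0$, the fraction of orders with $c$ in the middle is less than $(1+\mathrm e^{-m})/6$. Any other topology resolves some triple differently. By Section 3.1 and Hoeffding's inequality,

$$\mathbb P_{S_0}(E^c)\le\binom N3\eta,\qquad \mathbb P_S(E)\le\eta\quad\text{whenever }T\ne T_0.$$

Let $\pi_M$ be the prior mass of $\{(T_0,t):\|t-t_0\|_\infty\le1/(MN^3)\}$. It is of order $M^{-(N-2)}$. By the derivative bound in Theorem 2, the likelihood on this set is at least half its value at $S_0$. The normalizing constant of the posterior is thus at least $\pi_M/2$ times the likelihood at $S_0$. Consequently,

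$$\mathbb E_{S_0}\Pi(T\ne T_0\mid\boldsymbol\sigma)\le\mathbb P_{S_0}(E^c)+\frac2{\pi_M}\int_{T\ne T_0}\mathbb P_S(E)\,\Pi(dS)\le\binom N3\eta+\frac{2\eta}{\pi_M}\to0.$$

Given $T_0$, we apply the Bernstein–von Mises theorem [23, Theorem 10.1]. It gives the stated normal approximation and the limit law of its center for a correctly specified model under four conditions: differentiability in quadratic mean, nonsingular Fisher information, a prior density continuous and positive at $t_0$, and uniformly consistent tests of $t_0$ against $\|t-t_0\|\ge\delta$ for each $\delta>0$.

The first condition holds because there are finitely many orders, each with smooth positive probability. The second follows from Theorem 3, and the third is assumed. For the fourth, choose for each $e$ a triple whose internal path is $e$. By (5) and Hoeffding's inequality, these triples estimate all the $\mathrm e^{-t_e}/3$ consistently, uniformly in $t$. These means are bounded away from their values at $t_0$, as a vector, on $\|t-t_0\|\ge\delta$.

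The posterior and sampling variances agree in the limit, which gives the coverage statement. ∎

*Proof (of Corollary 2).* (a) We use the following result [4,12]. Let $h$ be a concave, $K$-Lipschitz function on $[0,1]^d$ that is computable in polynomial time. In time polynomial in $d$, $K$ and $1/\varepsilon$, one can sample the density proportional to $\mathrm e^h$ to within total variation distance $\varepsilon$, and estimate $\int\mathrm e^h$ within a factor $1\pm\varepsilon$ with probability at least $1-\varepsilon$.

Apply this to the sum of the log prior and the log-likelihood, after rescaling the cube. By Theorem 2 and (A), this function is concave, with $K\le t_+(\beta+MN^3)$. To evaluate it, approximate each $\mathrm e^{-t_e}$ by a rational in $(0,1]$ and run (2) in exact arithmetic. Each branch operator has entries with a common denominator of polynomial bit length, and these bit lengths add over the branches. The derivative bound controls the approximation error.

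(b) For each triple of taxa, declare as its outgroup the taxon that is least often in the middle. Assemble these triples into a topology $\hat T$ by the algorithm of [1], choosing $\hat T$ arbitrarily if they are inconsistent. By Section 3.1, the probability that the true outgroup is in the middle is smaller than that of either other taxon by at least $(1-\mathrm e^{-t_-})/2$. Hoeffding's inequality gives

$$\mathbb P(\hat T\ne T)\le2\binom N3\exp\big(-M(1-\mathrm e^{-t_-})^2/8\big)\le\varepsilon.$$

Now sample branch lengths on $\hat T$ by part (a). The distance to the joint posterior is at most $\varepsilon+\Pi(T\ne\hat T\mid\boldsymbol\sigma)$. When $S$ is drawn from the prior, the second term has expectation $\mathbb P(\hat T\ne T)$. ∎

*Proof (of Proposition 1).* At $\tau=0$, the leaf order is uniform and all messages are monomials. Apply (6) to the two stems, with $i=N/2$ and $j=N/2+1$. The score is a constant minus $N/2$ times the total number of runs of the two clades. That number has variance $N(N-2)/(4(N-1))$ [24], which gives $I_{\rm ord}$.

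For a gene tree $G$ with a cherry $c$, let $p_c$ be the probability under Kingman's coalescent, given $G$, that $c$ merges first. Put $s_c=1$ if both taxa of $c$ lie in the same clade, and $s_c=-1$ otherwise. Each pair within a clade merges in its stem with probability $\tau+O(\tau^2)$. Conditioning on $c$ merging first multiplies the probability of $G$ by $\binom N2p_c$. Since $\sum_cp_c=1$, the score of $G$ is a constant plus $\frac12\binom N2\sum_cp_cs_c$.

Given the shape of $G$, its labeling is uniform. Hence $\mathbb Es_c=-1/(N-1)$, and $\mathbb E s_cs_{c'}=3/((N-1)(N-3))$ for distinct cherries. Let $q_n=\mathbb E\sum_cp_c^2$ for a Kingman tree with $n$ internal nodes. Then

$$I_{\rm full}=\frac14\binom N2^2\Big[q_{N-1}+\frac{3(1-q_{N-1})}{(N-1)(N-3)}-\frac1{(N-1)^2}\Big].\tag{7}$$

For $n\ge2$, the number $j$ of internal nodes in the left subtree is uniform on $\{0,\dots,n-1\}$, and both subtrees are Kingman trees. Given the topology, all admissible merger sequences are equally likely. So the first merger lies in the left subtree with probability $j/(n-1)$, independently of the merger sequence within that subtree. Therefore

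$$n(n-1)^2q_n=2\sum_{j=1}^{n-1}j^2q_j,$$

which also holds for $n=1$. Subtracting consecutive equations gives $(n+1)q_{n+1}=(1+n^{-2})\,nq_n$. As $q_1=1$, we get $(N-1)q_{N-1}=c_N$, and substitution into (7) gives the formula for $I_{\rm full}$. The limit follows from Euler's product $\prod_{j\ge1}(1+j^{-2})=\sinh(\pi)/\pi$. ∎
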